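# A ROBUST SCATTER MATRIX FOR BAYES-OPTIMAL RECOVERY OF A GAUSSIAN SPIKE IN CONCENTRATED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how well a rank-one signal with Gaussian factors can be recovered from $n$ observations of dimension $p\asymp n$. The noise columns are independent concentrated vectors of known laws, whose entries may depend nonlinearly on each other. They are multiplied by a variance profile that is bounded below, possibly heavy-tailed, and known up to one scale per column. We assume bounded Fisher information and a score close in mean square to a Lipschitz map. This holds, at most noise levels, for any concentrated vector with added white noise. We find the sharp recovery threshold. Above it, under a connectivity condition, the posterior mean is asymptotically given by the top eigenvector of a robust scatter matrix, and we compute its error. Threshold and error depend on the noise only through its Fisher information matrices.

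***Index Terms*—** Scatter matrix, concentration of measure, Fisher information, spiked models, variance profile.

## 1. INTRODUCTION

Consider data $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ made of a low-rank signal $A$ and of impulsive noise. Louart and Couillet [1, 2] model such noise as $W\tau^{1/2}$, where $\tau$ is diagonal and heavy-tailed and the columns of $W$ are *concentrated vectors*, for instance outputs of a Lipschitz generative network. They show that the spectrum of a robust scatter matrix is then that of a Gaussian model with the same covariances. The conclusion of [1] leaves two directions open: choosing the estimator so as to recover $A$, and allowing a left diagonal factor or a variance profile. We ask what the best of all estimators achieves in that model, and whether a scatter matrix can match it.

Answers are known for special noise structures. For independent entries, the Fisher information replaces the inverse variance [3, 4, 5], and variance profiles are treated in [6, 7, 8, 9]. For Gaussian noise with separable covariance, [10] finds the optimal error. It also gives a spectral estimator that reaches the threshold under a technical condition, and is proved Bayes-optimal in the one-sided case. Rotationally invariant noise is studied in [11], and blind rescalings in [12, 13]. Several of these works allow more general signals than we do. To our knowledge, none gives the optimal error under general nonlinear dependence inside the columns, or for Gaussian columns with arbitrary noncommuting covariances.

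Our main contribution (Theorem 3) covers both cases for $A=uv^T/\sqrt p$ with $u,v$ standard Gaussian, under the regularity assumptions of Section 2. Let $F_i$ be the Fisher information matrix of the $i$-th noise column, and let $y_i$ be a smooth approximation of its score, evaluated at $x_i$. Set
$$\Gamma=\Big(\frac{\operatorname{Tr}F_iF_j}{p^2}\Big)_{i,j\le n},\qquad \hat C=\frac1p\sum_{i=1}^n\Big(\frac{y_iy_i^T}{1+|y_i|^2/p}-F_i\Big).\tag{1}$$
If $\limsup\|\Gamma\|<1$, no estimator correlates with the signal. If $\liminf\|\Gamma\|>1$ and a connectivity condition holds, $\hat C$ has an isolated top eigenvalue tending to $1$, and its eigenvector gives the posterior mean of $A$. The Gaussian model that describes optimal inference therefore has covariances $F_i^{-1}$, which can be much smaller than those of the noise.

The proof uses two tools. The first is an approximate linear equation for the posterior second moment of the signal (Theorem 1). It gives impossibility and optimality together, with no free energy computation. Its matrix is of the Bethe Hessian type used to design spectral methods [14], and it expresses the condensation known from spherical spin glasses [15]. The second is a matrix supermartingale (Theorem 2), which adapts the barrier method [16, 17, 18] to give a sharp edge bound of Lehner's form [19] for concentrated columns with different covariances.

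## 2. THE MODEL AND ITS INFLUENCE FUNCTIONS

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|,\|\cdot\|_F,\|\cdot\|_1$ for the operator, Frobenius and nuclear norms. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are in decreasing order. A vector of $\mathbb R^n$ is identified with a diagonal matrix when convenient. The constants $c,C>0$ do not depend on $p$, and $L\ge1$ denotes a quantity $p^{o(1)}$. All three may change from line to line. Estimates are uniform in the column index. "W.h.p." means with probability tending to one.

We observe
$$x_i=a_i+S_iw_i,\qquad a_i=v_iu/\sqrt p,\qquad A=[a_1,\dots,a_n],$$
where $u\sim N(0,I_p)$, $v\sim N(0,I_n)$ and $w_1,\dots,w_n$ are independent. The matrices $S_i$ are deterministic and invertible, and they absorb the signal strength. Diagonal $S_i$ give a variance profile.

**Assumption 1.** *$n\asymp p$ and $\|S_i^{-1}\|\le C$.*

No upper bound is put on $S_i$.

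**Assumption 2.** *Each $w_i$ is centered and, for every 1-Lipschitz $\chi:\mathbb R^p\to\mathbb R$ and $t>0$,*
$$\mathbb P(|\chi(w_i)-\mathbb E\chi(w_i)|\ge t)\le Ce^{-ct^2}.$$

The *score* of $w_i$ is the map $\psi_i$, with $\psi_i(w_i)\in L^2$, such that $\mathbb E\nabla\chi(w_i)=\mathbb E[\chi(w_i)\psi_i(w_i)]$ for all Lipschitz $C^1$ functions $\chi$. For a smooth density $e^{-V}$ it is $\nabla V$. Put
$$\mathcal I_i=\mathbb E[\psi_i(w_i)\psi_i(w_i)^T],\qquad F_i=S_i^{-T}\mathcal I_iS_i^{-1}.$$

**Assumption 3.** *The scores exist, $\|\mathcal I_i\|\le C$, and there are $L$-Lipschitz maps $\phi_i^0$ with $\mathbb E|\phi_i^0(w_i)-\psi_i(w_i)|^2=o(p)$.*

Since $\mathbb E[\psi_i(w_i)w_i^T]=I$, we have the Cramér–Rao bound $\mathcal I_i\succeq\operatorname{Cov}(w_i)^{-1}$. Hence $\mathcal I_i$ and $\operatorname{Cov}(w_i)$ both lie between $cI$ and $CI$, and $0\prec F_i\preceq CI$.

Assumption 3 holds if $\|\nabla^2V\|\le C$. The next proposition shows that, at most noise levels, a white noise component is enough.

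**Proposition 1.** *Let $w^0$ have a finite second moment and let $w^t=w^0+\sqrt{2t}\,z$, with $z$ independent and standard Gaussian. Let $\psi^t$ be the score of $w^t$ and $j(t)=\mathbb E|\psi^t(w^t)|^2$. For $0<h<t$, some $(3/h)$-Lipschitz map $\phi$ satisfies*
$$\mathbb E|\phi(w^t)-\psi^t(w^t)|^2\le100\,\big(j(t-h)-j(t+h)\big).$$

*Proof.* Let $\mu_s$ and $\mathcal E(s)$ be the law and the differential entropy of $w^s$. We use the following standard facts [20, Chapters 9–11]. The function $j$ is nonincreasing, $\mathcal E'=j$, and $W_2(\mu_s,\mu_{s'})\le\int_s^{s'}\sqrt j$ for $s<s'$. For an optimal coupling $(B,B')$ of $\mu_s$ and $\mu_{s'}$,
$$\mathcal E(s')-\mathcal E(s)\le\mathbb E\langle\psi^s(B),B'-B\rangle.\tag{2}$$

Let $B_-,B,B_+$ have laws $\mu_{t-h},\mu_t,\mu_{t+h}$, with both pairs $(B,B_\pm)$ optimal. Put $j_\pm=j(t\pm h)$ and $\Delta=j_--j_+$. Then $\mathbb E|B_\pm-B|^2\le h^2j_-$, and (2) gives
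$$\mathbb E|B_+-B-h\psi^t(B)|^2\le2h^2\Delta,\qquad \ell:=W_2(\mu_{t-h},\mu_{t+h})\ge2hj_+/\sqrt{j_-}.$$
By the parallelogram identity,
$$\mathbb E|B_-+B_+-2B|^2+\big(\mathbb E|B_+-B_-|^2-\ell^2\big)\le4h^2j_--\ell^2\le8h^2\Delta.$$

By Kantorovich duality, the parenthesis equals $2\mathbb E[\vartheta(B_-)+\vartheta^*(B_+)-\langle B_-,B_+\rangle]$ for a closed convex function $\vartheta$. Let $\Pi=(\mathrm{Id}+\partial\vartheta)^{-1}$, which is 1-Lipschitz. Carlier's inequality [21] states that
$$\vartheta(x)+\vartheta^*(y)-\langle x,y\rangle\ge|x-\Pi(x+y)|^2.$$
It follows that $\|B_--\Pi(2B)\|_{L^2}\le(2+\sqrt8)h\sqrt\Delta$. Take $\phi(b)=(b-\Pi(2b))/h$. Then
$$h(\phi-\psi^t)(B)=(B_--\Pi(2B))+(2B-B_--B_+)+(B_+-B-h\psi^t(B))$$
has $L^2$ norm at most $10h\sqrt\Delta$. □

**Remark 1.** The Fisher matrix of $w^t$ is at most $I/(2t)$. Fix $0<t_0<t_1$ and take $h=1/\log p$. Then
$$\int_{t_0}^{t_1}\big(j(t-h)-j(t+h)\big)dt\le2hj(t_0-h)=O(hp),$$
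so the integrand is at most $p\sqrt h$ outside a set of measure $O(\sqrt h)$. Consider any bounded number of centered concentrated laws, each with added white noise of variance $2t$. Assumptions 2 and 3 then hold for all $t\in[t_0,t_1]$ outside a set, depending on $p$, of measure $o(1)$.

We now specify the approximate scores used in (1).

**Definition 1.** *A $C^2$ map $\phi:\mathbb R^p\to\mathbb R^p$ is* regular *if, at every point and for every unit vector $e$,*
$$\|D\phi\|\le L,\qquad\|D(\partial_e\phi)\|_F\le L,\qquad\|\nabla^2\langle e,\phi\rangle\|_F\le L.$$
*An* influence function *for $w_i$ is a regular map $\phi_i$ such that $\phi_i(w_i)$ is centered, has covariance $\mathcal I_i$, and satisfies $\mathbb E|\phi_i(w_i)-\psi_i(w_i)|^2=o(p)$.*

Sums and compositions of two regular maps are regular. For Gaussian $w_i$, the score itself is an influence function.

**Proposition 2.** *Under Assumptions 2 and 3, influence functions exist. With $\rho_i^2=\mathbb E|w_i|^2$, they can be chosen so that $\phi_i(x)$ depends only on $x/|x|$ when $\rho_i/2\le|x|\le2\rho_i$.*

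*Proof.* Drop the index $i$. We repeatedly use Bessel's inequality: for random vectors $b,b'$,
$$\|\mathbb E[bb'^T]\|_F^2\le\mathbb E|b|^2\,\|\mathbb E[b'b'^T]\|.\tag{3}$$
Let $\phi^1(x)=\mathbb E\phi^0(x+\delta z)$, with $z$ standard Gaussian and $\delta=1/(L\log p)$. Then $|\phi^1-\phi^0|\le\sqrt p/\log p$. We have $D(\partial_e\phi^1)=\delta^{-1}\mathbb E[\partial_e\phi^0(x+\delta z)z^T]$, and a similar formula for $\nabla^2\langle e,\phi^1\rangle$. So $\phi^1$ is regular by (3).

Let $\nu(x)=\chi(|x|/\rho)x$, where $\chi$ is smooth, compactly supported in $(0,\infty)$, and equal to $1/s$ for $s\in[1/2,2]$. Since $\rho\asymp\sqrt p$, both $\|D\nu\|$ and the Frobenius norm of the tensor $D^2\nu$ are bounded, so $\nu$ is regular. Each moment of $|w|-\rho$ is bounded, whence $\mathbb E\langle e,\nu(w)-w\rangle^2\le C/p$ for unit $e$. Thus $\phi^2=\phi^1\circ\nu$ still has squared error $o(p)$, and $\mathbb E[\nu(w)w^T]$ has a bounded inverse.

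Set
$$B=\big(I-\mathbb E[\phi^2(w)w^T]\big)\,\mathbb E[\nu(w)w^T]^{-1}.$$
Then $\|B\|\le L$, and $\|B\|_F^2=o(p)$ by (3). Let $\phi^3$ be $\phi^2+B\nu$ minus its mean. It has squared error $o(p)$ and satisfies $\mathbb E[\phi^3(w)w^T]=I$. Its covariance $K$ therefore obeys $K\succeq\operatorname{Cov}(w)^{-1}\succeq cI$.

Finally, $\phi=\mathcal I^{1/2}K^{-1/2}\phi^3$ is regular, has covariance $\mathcal I$, and is a function of $\nu$. By the Powers–Størmer and Cauchy–Schwarz inequalities,
$$\mathbb E|\phi(w)-\phi^3(w)|^2=\|\mathcal I^{1/2}-K^{1/2}\|_F^2\le\|\mathcal I-K\|_1=o(p).\qquad\square$$

From now on Assumptions 1–3 hold. We fix any influence functions and define
$$y_i=S_i^{-T}\phi_i(S_i^{-1}x_i),\qquad\eta_i=S_i^{-T}\phi_i(w_i),\qquad\zeta_i=S_i^{-T}\psi_i(w_i).$$
Only $Y=[y_1,\dots,y_n]$ is observed. The $\eta_i$ are independent and centered, have covariances $F_i$, and are $L$-Lipschitz images of the $w_i$. The Hanson–Wright inequality for concentrated vectors [22] gives, for deterministic $B$ and fixed $m$,
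$$\|\eta_i^TB\eta_i-\operatorname{Tr}BF_i\|_{L^m}\le C_mL\|B\|_F.\tag{4}$$

## 3. A LINEAR EQUATION FOR THE POSTERIOR

We work on $\mathbb R^p\oplus\mathbb R^n$ and write $\xi=(u,v)$. To a $p\times n$ matrix $B$ we associate
$$\frac1{\sqrt p}\begin{pmatrix}0&B\\B^T&0\end{pmatrix}.$$
Call this matrix $\mathcal Y,\mathcal N,\mathcal Z,\mathcal P$ when the columns of $B$ are respectively $y_i,\eta_i,\zeta_i,F_ia_i$.

**Proposition 3.** $\mathbb E\|\mathcal Y-\mathcal N-\mathcal P\|^2\to0$.

*Proof.* The map $\varphi_i(x)=S_i^{-T}\phi_i(S_i^{-1}x)$ is regular. Let $J_i=S_i^{-T}D\phi_i(w_i)S_i^{-1}$ be its Jacobian at $S_iw_i$, and let $\bar J_i=J_i-\mathbb EJ_i$. Decompose
$$y_i-\eta_i-F_ia_i=(y_i-\eta_i-J_ia_i)+(\mathbb EJ_i-F_i)a_i+\bar J_ia_i.$$
We show that each of the three matrices formed by these columns has mean squared operator norm $o(p)$.

Given $w_i$ and $v_i$, the vector $a_i$ is $N(0,v_i^2I/p)$. The Jacobian of $\varphi_i$ is $L$-Lipschitz into the Frobenius norm. By the Gaussian Poincaré inequality, the first term has conditional total variance at most $Lv_i^4/p$. Its conditional mean has norm at most $Lv_i^2/\sqrt p$, by the heat equation and the bound $|\Delta\varphi_i|\le L\sqrt p$. The first matrix thus has mean squared Frobenius norm at most $L$.

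By the definition of the score, $\mathbb EJ_i-F_i=\mathbb E[(\eta_i-\zeta_i)\zeta_i^T]$. Its squared Frobenius norm is $o(p)$ by (3). The second matrix thus has mean squared Frobenius norm $o(p)$.

For the third, let $i\ne j$. Given $w_j$, the quantity $\operatorname{Tr}\bar J_i^T\bar J_j$ is a centered $L\sqrt p$-Lipschitz function of $w_i$. Therefore
$$\mathbb E\langle\bar J_ia_i,\bar J_ja_j\rangle^2\le p^{-2}\,\mathbb E\big[(\operatorname{Tr}\bar J_i^T\bar J_j)^2+2\|\bar J_i^T\bar J_j\|_F^2\big]\le L/p.$$
For $i=j$ the left side is at most $L$. Since $\|B\|^4\le\|B^TB\|_F^2$, the norm of the third matrix has fourth moment at most $Lp$. □

For a symmetric $p\times p$ matrix $T$ and $t\in\mathbb R^n$, define the order-preserving linear map
$$\mathcal S(T\oplus t)=\Big(\frac1p\sum_it_iF_i\Big)\oplus\Big(\frac1p\operatorname{Tr}F_iT\Big)_{i\le n}.$$
Set
$$H=I+\mathcal S(I)-\mathcal Y,\qquad H_0=I+\mathcal S(I)-\mathcal N,\qquad\Sigma=\mathbb E[\xi\xi^T\mid X].$$

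**Theorem 1.** $\mathbb E\|H\Sigma-I\|_1=o(p)$.

*Proof.* Let $\chi(X)$ be a smooth compactly supported test function. Gaussian integration by parts in $\xi_k$, at fixed noise, gives
$$\mathbb E[\xi_k\xi_l\chi]=\delta_{kl}\mathbb E\chi+\mathbb E[\xi_l\langle\nabla\chi,\partial_kA\rangle].$$
Now integrate by parts in the noise, at fixed $\xi$. Since $\zeta_i$ is the score of $S_iw_i$, the last term equals $\mathbb E[\xi_l(\mathcal Z\xi)_k\chi]$. This proves the exact identity
$$\mathbb E[(\xi-\mathcal Z\xi)\xi^T\mid X]=I.$$
As $H$ is a function of $X$, we obtain $H\Sigma-I=\mathbb E[\varrho\,\xi^T\mid X]$, where
$$\varrho=(\mathcal S(I)-\mathcal P)\xi+(\mathcal Z-\mathcal N)\xi-(\mathcal Y-\mathcal N-\mathcal P)\xi.$$
It suffices to show that $\mathbb E|\varrho||\xi|=o(p)$. The first term of $\varrho$ has components
$$\frac1p\sum_i(1-v_i^2)F_iu\qquad\text{and}\qquad\frac1p\big(v_i(\operatorname{Tr}F_i-u^TF_iu)\big)_{i\le n},$$
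each of mean square $2\sum_i\|F_i\|_F^2/p^2=O(1)$. By independence, the second term has mean square $\mathbb E\|\mathcal Z-\mathcal N\|_F^2=o(p)$. Proposition 3 and the Cauchy–Schwarz inequality handle the third. □

The macroscopic part of $\Sigma$ must therefore lie in the approximate kernel of $H$. We next study the spectrum of $H$ near zero.

## 4. FIXED POINT AND DETERMINISTIC EQUIVALENT

Let $f(x)=x/(1+x)$, which is operator monotone. Consider the equations in $r\in[0,1]^n$:
$$M=\frac1p\sum_jr_jF_j,\qquad q_i=\frac1p\operatorname{Tr}F_if(M),\qquad r_i=f(q_i).\tag{5}$$
They read $r=\Phi(r)$ with $\Phi$ continuous and nondecreasing. The iterates started at $(1,\dots,1)$ decrease to the largest solution, which we denote by $r$. Put
$$\alpha=\frac1p\operatorname{Tr}f(M),\qquad\beta=\frac1n\sum_ir_i,$$
$$Q=(I+M)^{-1},\qquad g_i=1-r_i=\frac1{1+q_i},\qquad G=Q\oplus g.$$
Then $cI\preceq G\preceq I$, and (5) becomes
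$$G^{-1}+\mathcal S(G)=I+\mathcal S(I).$$
We also need the positive semidefinite matrix
$$\Theta_{ij}=\sqrt{g_ig_j}\,\operatorname{Tr}(F_iQF_j)/p^2.$$

The last assumption prevents the data from splitting into unrelated problems.

**Assumption 4.** *For each $\varepsilon>0$ there is $\delta>0$ such that, for large $p$, $\operatorname{Tr}F_iF_j\ge\delta p$ for all but $\varepsilon n^2$ pairs $(i,j)$.*

For a variance profile $S_i=\operatorname{Diag}(\sigma_{ki})_{k\le p}$, we have $\operatorname{Tr}F_iF_j\ge c\sum_k\sigma_{ki}^{-2}\sigma_{kj}^{-2}$. Assumption 4 then holds whenever the empirical distribution of the $\sigma_{ki}$ is tight. No moment is required.

Call the model *subcritical* if $\limsup\|\Gamma\|<1$. Call it *supercritical* if $\liminf\|\Gamma\|>1$ and Assumption 4 holds.

**Proposition 4.** *Let $p$ be large. In the subcritical case, $r=0$ and $\lambda_1(\Theta)\le1-c$. In the supercritical case, $\alpha,\beta\ge c$ and $\lambda_2(\Theta)\le1-c$. In both cases there is $G'=Q'\oplus g'$ such that*
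$$G\preceq G'\preceq CI,\qquad G'^{-1}+\mathcal S(G')+cI\preceq G^{-1}+\mathcal S(G).\tag{6}$$

*Proof.* In the subcritical case, $0\le r\le\Gamma r$ entrywise forces $r=0$. Hence $G=I$ and $\Theta=\Gamma$.

*Size of the supercritical solution.* Let $t\ge0$ be a Perron vector of $\Gamma$ with $\max_it_i=1$. Since $\Gamma_{ij}\le C/p$, we have $\sum_it_i\ge cp$. For a small constant $\varepsilon$,
$$\Phi(\varepsilon t)\ge\frac{\varepsilon\Gamma t}{1+C\varepsilon}\ge\varepsilon t.$$
So $r\ge\varepsilon t$ and $\beta\ge c$. Also $\alpha\ge c\max_iq_i\ge c$. Since $F_i\succ0$, we get $M\succ0$ and $r_i>0$ for all $i$.

*The gap.* The vector $\omega=g^{-1/2}r$ satisfies $\Theta\omega=\omega$, by (5). Given $x\in\mathbb R^n$, let
$$t=g^{1/2}x,\qquad T=\frac1p\sum_it_iF_i,\qquad T_2=\frac1p\sum_i\frac{t_i^2}{r_i}F_i.$$
Then $x^T(I-\Theta)x=\operatorname{Tr}T_2f(M)-\operatorname{Tr}T^2Q$. The matrix $\begin{pmatrix}T_2&T\\T&M\end{pmatrix}$ is positive semidefinite, so $T_2\succeq TM^{-1}T$.

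Let $c_0=(1+\|M\|)^{-2}$. The function $h(s)=f(s)-c_0s$ is nonnegative and nondecreasing on $[0,\|M\|]$. In an eigenbasis of $M$, with eigenvalues $m_k$,
$$\operatorname{Tr}T_2h(M)-\operatorname{Tr}T^2h(M)M^{-1}\ge\frac12\sum_{k,l}T_{kl}^2\big(h(m_k)-h(m_l)\big)\Big(\frac1{m_l}-\frac1{m_k}\Big)\ge0.$$
Consequently,
$$x^T(I-\Theta)x\ge c_0\operatorname{Tr}(T_2M-T^2)=\frac{c_0}2\sum_{i,j}\Gamma_{ij}\frac{(t_ir_j-t_jr_i)^2}{r_ir_j}\ge c\sum_{i,j}\Gamma_{ij}(x_i\omega_j-x_j\omega_i)^2.\tag{7}$$
In particular $\Theta\preceq I$.

Suppose $\lambda_2(\Theta)\ge1/2$, and let $x\perp\omega$ be a corresponding eigenvector with $|x|^2=n$. Its entries are bounded, because $|\Theta_{ij}|\le C/p$. The numbers $(x_i\omega_j-x_j\omega_i)^2$ are thus bounded, and they sum to $2n|\omega|^2\ge2\beta^2n^2$. By Assumption 4, at least half of this sum comes from pairs with $\Gamma_{ij}\ge c/p$. Now (7) gives $1-\lambda_2(\Theta)\ge c$.

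*Construction of $G'$.* In both cases $\|g^{1/2}\Theta g^{1/2}\|\le1-c$. In the supercritical case this follows from
$$\Theta\preceq(1-c)I+c\,\frac{\omega\omega^T}{|\omega|^2},\qquad\frac{|g^{1/2}\omega|^2}{|\omega|^2}\le\frac{\sum_ir_i^2}{\sum_ir_i^2(1+r_i)}\le\frac1{1+\beta}.$$
Let $\Xi_{ij}=g_ig_j\operatorname{Tr}(F_iQF_jQ)/p^2$. Since $\operatorname{Tr}TQTQ\le\operatorname{Tr}TQT$, we have $0\preceq\Xi\preceq g^{1/2}\Theta g^{1/2}$.

The map $\mathcal L(B)=G\mathcal S(B)G$ exchanges the two blocks, and $\mathcal L^2$ acts on the second block as $g\Xi g^{-1}$. Moreover $\|\mathcal L(B)\|\le C\|B\|_F/\sqrt p$. It follows that $\|\mathcal L^k(I)\|\le C(1-c)^k$. So $U=\sum_{k\ge0}\mathcal L^k(I)$ satisfies $I\preceq U\preceq CI$ and $U-\mathcal L(U)=I$. For $G'=G+\varepsilon U$,
$$G'^{-1}+\mathcal S(G')=G^{-1}+\mathcal S(G)-\varepsilon G^{-2}+O(\varepsilon^2).$$
A small constant $\varepsilon$ gives (6). □

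**Theorem 2.** *In the subcritical and supercritical cases, $cI\preceq H_0\preceq CI$ w.h.p. Moreover $b^T(H_0^{-1}-G)b\to0$ in probability, uniformly over deterministic unit vectors $b$.*

*Proof.* Let $\epsilon_1,\dots,\epsilon_n$ be the canonical basis of the second block. Vectors and matrices of the first block are padded with zeros. Write $\mathcal N=\sum_i\mathcal N_i$ and $\mathcal S=\sum_i\mathcal S_i$, where
$$\mathcal N_i=\frac{\eta_i\epsilon_i^T+\epsilon_i\eta_i^T}{\sqrt p},\qquad\mathcal S_i(T\oplus t)=\frac{t_iF_i+\operatorname{Tr}(F_iT)\,\epsilon_i\epsilon_i^T}p.$$
Put $K_k(G)=G^{-1}+\sum_{i\le k}(\mathcal S_i(G)-\mathcal N_i)$, so that $K_n(G)=H_0$.

*Step 1: a matrix supermartingale.* Fix $\delta\in(0,1)$ and let $E_k=g_kF_k+\delta I_p$. The constants $C$ below do not depend on $\delta$. Starting from $R_0=G$, define
$$\hat R_k=(R_{k-1}^{-1}+E_k/p)^{-1},\qquad R_k=\hat R_k+g_k(z_kz_k^T-\epsilon_k\epsilon_k^T),\qquad z_k=\epsilon_k+\hat R_k\eta_k/\sqrt p.$$
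By induction $\hat R_k\epsilon_k=g_k\epsilon_k$. Block inversion then shows that $R_k\succ0$ and
$$R_k^{-1}=\hat R_k^{-1}-\mathcal N_k+p^{-1}(\eta_k^T\hat R_k\eta_k)\,\epsilon_k\epsilon_k^T.$$
With $\theta_k=(\eta_k^T\hat R_k\eta_k-\operatorname{Tr}F_kQ)/p$, summation gives
$$R_k^{-1}=K_k(G)+\frac{k\delta}pI_p+\sum_{i\le k}\theta_i\epsilon_i\epsilon_i^T.\tag{8}$$
The resolvent identity, applied twice, yields $R_k-R_{k-1}=\Delta_k-V_k$, where
$$\Delta_k=\frac{g_k}{\sqrt p}\big(\epsilon_k\eta_k^T\hat R_k+\hat R_k\eta_k\epsilon_k^T\big)+\frac{g_k}p\hat R_k(\eta_k\eta_k^T-F_k)\hat R_k,$$
$$V_k=\frac\delta p\hat R_kI_p\hat R_k+\frac1{p^2}\hat R_kE_kR_{k-1}E_k\hat R_k\succeq0.$$
Here $\hat R_k$ and $V_k$ depend only on $\eta_1,\dots,\eta_{k-1}$, and $\Delta_k$ is a martingale difference. Write $\mathbb E_{k-1}$ for the corresponding conditional expectation.

*Step 2: an a priori bound.* Let $Q_k,\hat Q_k$ be the first diagonal blocks of $R_k,\hat R_k$. They satisfy
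$$Q_k=\hat Q_k+\frac{g_k}p\hat Q_k\eta_k\eta_k^T\hat Q_k,\qquad Q_{k-1}\succeq\hat Q_k+\frac1p\hat Q_kE_k\hat Q_k.$$
Let $s_k=\operatorname{Tr}\hat Q_k^2/p^2$. Then $\mathbb E_{k-1}\operatorname{Tr}Q_k\le\operatorname{Tr}Q_{k-1}-\delta ps_k$, so $\mathbb E\sum_ks_k\le C/\delta$.

Also $\operatorname{Tr}Q_{k-1}^2\ge\operatorname{Tr}\hat Q_k^2+\frac2p\operatorname{Tr}E_k\hat Q_k^3$. Expanding $\operatorname{Tr}Q_k^2$ and using (4), we get
$$\mathbb E_{k-1}\operatorname{Tr}Q_k^2\le\operatorname{Tr}Q_{k-1}^2-\frac{2\delta}p\operatorname{Tr}\hat Q_k^3+\frac C{p^2}(\operatorname{Tr}\hat Q_k^2)^2+\frac L{p^2}\operatorname{Tr}\hat Q_k^4.$$
Let $\kappa$ be the first $k$ with $\operatorname{Tr}Q_k^2>p^{5/4}$. For $k\le\kappa$ we have $\|\hat Q_k\|\le p^{5/8}$, so for large $p$ the cubic term absorbs the quartic one. Thus
$$\mathbb E_{k-1}\operatorname{Tr}Q_k^2\le(1+Cs_k)\operatorname{Tr}Q_{k-1}^2.$$
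The process $\exp(-C\sum_{i\le k}s_i)\operatorname{Tr}Q_k^2$, stopped at $\kappa$, is therefore a supermartingale. Hence, for every $m>0$,
$$\mathbb P(\kappa\le n)\le\frac C{\delta m}+Ce^{Cm}p^{-1/4}.$$
So $\kappa>n$ w.h.p.

*Step 3: the edge.* For each $j$, by (4), the increments of the martingale $p^{-1}\sum_{i\le k\wedge\kappa}\operatorname{Tr}F_j\Delta_i$ have $L^8$ norm at most $Lp^{-3/4}$. By Burkholder's inequality, its maximum absolute value has $L^8$ norm at most $Lp^{-1/4}$. On $\{k\le\kappa\}$, the variable $(\eta_k^T\hat R_k\eta_k-\operatorname{Tr}F_k\hat R_k)/p$ has $L^8$ norm at most $Lp^{-3/8}$. Union bounds give, simultaneously for all $k$,
$$\theta_k=-\frac1p\operatorname{Tr}F_k\Big(R_{k-1}-\hat R_k+\sum_{i<k}V_i\Big)+o_P(1)\le o_P(1).\tag{9}$$
By (8), $K_k(G)\succeq-(C\delta+o_P(1))I$. The left side does not depend on $\delta$, so $K_k(G)\succeq-o_P(1)I$ for all $k$.

So far we have used only the bounds $cI\preceq G\preceq CI$. The same conclusion therefore holds for $G'$. By (6),
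$$K_k(G)-K_k(G')\succeq G^{-1}-G'^{-1}-\mathcal S(G'-G)\succeq cI.$$
Hence, for some constant $c_1>0$, w.h.p. $K_k(G)\succeq c_1I$ for all $k$. In particular $H_0\succeq c_1I$. The spectrum of $\mathcal N$ is symmetric about zero, so also $\|\mathcal N\|\le C$.

*Step 4: the equivalent.* Let $\kappa'$ be the first $k$ with $\|R_k\|>1+2/c_1$. For $k\le\kappa'$ we have $\|V_k\|\le C(\delta+1/p)/p$ and $\|R_{k-1}-\hat R_k\|\le C/p$. Then (9) and (8) give
$$\max_{k\le\kappa'\wedge n}\|R_k^{-1}-K_k(G)\|\le C\delta+o_P(1).$$
For small $\delta$, this forces $\kappa'>n$ w.h.p., and $\|R_n-H_0^{-1}\|\le C\delta+o_P(1)$. Finally, $\sum_{k\le\kappa'\wedge n}b^T\Delta_kb$ has variance at most
$$\sum_k\Big(\frac{C\langle b,\epsilon_k\rangle^2}p+\frac L{p^2}\Big)=o(1).$$
Thus $|b^T(R_n-G)b|\le C\delta+o_P(1)$. Let $\delta\to0$. □

## 5. SPECTRUM AND OPTIMALITY OF $\hat C$

We can now prove the main result. Let $\hat u$ be a unit top eigenvector of the matrix $\hat C$ in (1), and define
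$$\hat\alpha=1-\frac1p\sum_{k\ge2}\frac1{1-\lambda_k(\hat C)},\qquad\hat A=\hat\alpha\,\hat u\hat u^T\,Y\operatorname{Diag}\Big(\frac1{1+|y_i|^2/p}\Big),$$
with $\hat\alpha=0$ if $\lambda_2(\hat C)\ge1$. The best achievable performances are
$$\mathrm{OV}=\sup_{\tilde u}\frac1p\mathbb E\langle\tilde u,u\rangle^2,\qquad\mathrm{MMSE}=\frac1n\mathbb E\|A-\mathbb E[A\mid X]\|_F^2.$$
The supremum runs over all measurable unit vectors $\tilde u(X)$. These may use the $S_i$, the noise laws and unlimited computation.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $\alpha,\beta$ be given by the largest solution of (5).*

*(i) If $\limsup\|\Gamma\|<1$, then $\lambda_1(\hat C)\le1-c$ w.h.p., $\mathrm{OV}\to0$ and $\mathrm{MMSE}\to1$.*

*(ii) If $\liminf\|\Gamma\|>1$ and Assumption 4 holds, then $\alpha,\beta\ge c$ and $\lambda_2(\hat C)\le1-c$ w.h.p. In probability,*
$$\lambda_1(\hat C)\to1,\qquad\hat\alpha-\alpha\to0,\qquad\frac1n\|\hat A-\mathbb E[A\mid X]\|_F^2\to0.$$
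*Moreover,*
$$\frac1p\mathbb E\langle\hat u,u\rangle^2=\alpha+o(1),\qquad\mathrm{OV}=\alpha+o(1),\qquad\mathrm{MMSE}=1-\alpha\beta+o(1).$$

*Proof. Step 1: the spectrum of $H$.* The matrix $\mathcal P$ is independent of $H_0$, and $\|\mathcal P\|_F\le C$ w.h.p. Up to an error $\varepsilon$ in operator norm, it therefore equals $O\Omega O^T$, where $O$ has at most $C/\varepsilon^2$ orthonormal columns.

For $B\succ0$, the nonzero eigenvalues of $B^{1/2}O\Omega O^TB^{1/2}$ are those of $(O^TBO)^{1/2}\Omega(O^TBO)^{1/2}$. By Theorem 2 and polarization, $O^T(H_0^{-1}-G)O\to0$ in probability. Since $\varepsilon$ is arbitrary, for $k=1,2$,
$$\lambda_k(H_0^{-1/2}\mathcal PH_0^{-1/2})=\lambda_k(G^{1/2}\mathcal PG^{1/2})+o_P(1).$$
The square of the eigenvalue on the right is the $k$-th eigenvalue of
$$\big(\sqrt{g_ig_j}\,v_iv_j\,u^TF_iQF_ju/p^2\big)_{i,j}.$$
This matrix differs from $\operatorname{Diag}(v)\Theta\operatorname{Diag}(v)$ by $O(1/p)$ in mean squared Frobenius norm. The latter has the spectrum of $\Theta^{1/2}\operatorname{Diag}(v)^2\Theta^{1/2}$, whose mean squared Frobenius distance to $\Theta$ is $2\sum_i\Theta_{ii}^2=O(1/p)$. Hence
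$$\lambda_k(H_0^{-1/2}\mathcal PH_0^{-1/2})=\sqrt{\lambda_k(\Theta)}+o_P(1).$$

By Proposition 3, $\|H-(H_0-\mathcal P)\|=o_P(1)$. Proposition 4 now shows that, w.h.p., $H\succeq cI$ in case (i), and all eigenvalues of $H$ except the smallest exceed $c$ in case (ii). In both cases $\|\mathcal Y\|\le C$ w.h.p. and $\|H-H_0\|_F=o_P(\sqrt p)$.

*Step 2: passing to $\hat C$.* Let $d_i=1+\operatorname{Tr}F_i/p$. By (4) and the bound $|y_i-\eta_i|\le L|a_i|$,
$$\max_i\big|1+|y_i|^2/p-d_i\big|=o_P(1).$$
Replacing the denominators in (1) by the $d_i$ thus gives a matrix $C^\circ$ with $\|\hat C-C^\circ\|=o_P(1)$. For $\Lambda=(I_p,\ Yd^{-1}/\sqrt p)$,
$$\Lambda H=(I-C^\circ,\ 0),\qquad\Lambda H\Lambda^T=I-C^\circ.\tag{10}$$
Since $|\Lambda^Tx|\ge|x|$, the min–max principle gives $\lambda_1(\hat C)\le1-c$ in case (i) and $\lambda_2(\hat C)\le1-c$ in case (ii), w.h.p.

*Step 3: the subcritical case.* Denote the blocks of $\Sigma$ by $\Sigma_{uu},\Sigma_{uv},\Sigma_{vv}$. Then
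$$\mathrm{OV}=\frac1p\mathbb E\|\Sigma_{uu}\|,\qquad\mathbb E[A\mid X]=\frac{\Sigma_{uv}}{\sqrt p},\qquad\mathrm{MMSE}=1-\frac{\mathbb E\|\Sigma_{uv}\|_F^2}{np}.\tag{11}$$
Each moment of $\operatorname{Tr}\Sigma/p$ is bounded, so limits in probability can be used in these expectations. In case (i), Theorem 1 gives $\|\Sigma-H^{-1}\|_1=o_P(p)$. Hence $\|\Sigma\|_F=o_P(p)$, which proves (i).

*Step 4: the supercritical posterior.* Let $e=(e_u,e_v)$ be a unit eigenvector for the smallest eigenvalue of $H$. Let $H^\dagger$ be the inverse of $H$ on $e^\perp$, extended by zero. Theorem 1 gives $\|(I-ee^T)\Sigma-H^\dagger\|_1=o_P(p)$. Since $\Sigma$ is symmetric, it follows that
$$\|\Sigma-H^\dagger-m\,ee^T\|_1=o_P(p),\qquad m:=e^T\Sigma e.\tag{12}$$
Next, the matrix
$$H^\dagger-H_0^{-1}=H^\dagger(H_0-H)H_0^{-1}-ee^TH_0^{-1}\tag{13}$$
has Frobenius norm $o_P(\sqrt p)$. Apply Theorem 2 to the coordinate vectors and average, on the event $H_0\succeq cI$. The diagonal blocks of $H_0^{-1}$, and hence those of $H^\dagger$, have traces $(1-\alpha)p+o_P(p)$ and $(1-\beta)n+o_P(p)$.

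On the other hand, $\operatorname{Tr}\Sigma_{uu}=\mathbb E[|u|^2\mid X]=p+o_P(p)$, and likewise $\operatorname{Tr}\Sigma_{vv}=n+o_P(p)$. Taking block traces in (12) gives
$$m|e_u|^2=\alpha p+o_P(p),\qquad m|e_v|^2=\beta n+o_P(p).\tag{14}$$
As $\|H^\dagger\|_F=O_P(\sqrt p)$, we also have $\|\Sigma-m\,ee^T\|_F=o_P(p)$. With (11) and (14), this gives the values of $\mathrm{OV}$ and $\mathrm{MMSE}$.

*Step 5: the estimator.* Theorem 1 gives $(e^THe)\,m=e^TH\Sigma e=o_P(p)$. By (14), $m\ge cp$ and $|e_u|\ge c$ w.h.p., so $|He|=o_P(1)$. From (10) and the second block row of $H$,
$$(I-\hat C)e_u=o_P(1),\qquad e_v=d^{-1}Y^Te_u/\sqrt p+o_P(1).$$
The spectral gap then yields $\lambda_1(\hat C)\to1$ and $\hat u=\pm e_u/|e_u|+o_P(1)$. Hence $\hat u^T\Sigma_{uu}\hat u=\alpha p+o_P(p)$, which gives the overlap of $\hat u$. It also follows that
$$\big\|\mathbb E[A\mid X]-\alpha\,\hat u\hat u^TYd^{-1}\big\|_F=o_P(\sqrt p).$$

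It remains to estimate $\alpha$. By (10), $I-C^\circ$ is a Schur complement of $H$. The corresponding Schur complement of $H_0$ is within $o_P(\sqrt p)$ of $I-\hat C$ in Frobenius norm, and its inverse is the first diagonal block of $H_0^{-1}$. Identity (13), applied to this pair, gives $1-\hat\alpha=1-\alpha+o_P(1)$. □

As is customary in robust statistics, the impulsive scale of each observation need not be known.

**Corollary 1.** *Suppose $S_i=\sqrt{\tau_i}\,S_i^0$, with $S_i^0$ known and $\tau_i$ unknown, and use the influence functions of Proposition 2. Theorem 3 remains true when $\hat C$ and $\hat A$ are computed with*
$$\hat\tau_i=|(S_i^0)^{-1}x_i|^2/\rho_i^2$$
*in place of $\tau_i$.*

*Proof.* By concentration, $\hat\tau_i/\tau_i=|w_i+S_i^{-1}a_i|^2/\rho_i^2\to1$ in probability, simultaneously for all $i$. W.h.p., the true and the estimated arguments of $\phi_i$ lie on one ray, inside the shell of Proposition 2. The substitution then only multiplies $y_i$ by $(\tau_i/\hat\tau_i)^{1/2}$ and $F_i$ by $\tau_i/\hat\tau_i$. This changes $\hat C$ and $Y/\sqrt p$ by $o_P(1)$ in operator norm. The spectral gap gives the conclusion. □

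For example, take the two-sided model $X=A+\tau'^{1/2}W\tau^{1/2}$ suggested in [1], with identically distributed columns of Fisher matrix $\mathcal I$. Then $\Gamma$ has rank one, and the threshold is
$$\frac1{p^2}\Big(\sum_{i=1}^n\frac1{\tau_i^2}\Big)\operatorname{Tr}\big[(\tau'^{-1}\mathcal I)^2\big]=1.$$

## 6. CONCLUDING REMARKS

The quantities $\|\Gamma\|$, $\alpha$ and $\beta$ are nondecreasing in each $F_i$. By the Cramér–Rao bound, Gaussian noise is therefore the least favorable among the noises that satisfy our assumptions and have given covariances. The Gaussian behavior of classical scatter matrices found in [1, 2] reflects information that these matrices discard. Replacing each datum by its score recovers that information, and the weight $t\mapsto1/(1+t)$, which belongs to the stable class of [1], is then optimal.

Theorem 3 is restricted to rank one and does not cover the critical case $\|\Gamma\|\to1$. The Gaussian prior is what makes the equation of Theorem 1 linear, and signals with more structure may be recovered better by other methods. Finally, the estimator needs the influence functions, and the profile up to the scales $\tau_i$. Proposition 2 shows that a Lipschitz approximation of the score with squared error $o(p)$ is a sufficient starting point. We have not studied the cost of learning it from noise samples.
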